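# A short proof of the ball convergence theorem for the Gauss-Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence theorem of Argyros, Cho and George for the Gauss-Newton method. The theorem concerns a solution with full-rank Jacobian and sufficiently small residual, under center and radius Lipschitz conditions with nondecreasing averages. One application of the triangle inequality replaces the perturbation theory of the Moore-Penrose inverse. The proof also shows that the factor $\sqrt2$ in the theorem can be replaced by $1$, and an example shows that no smaller constant works.

*2010 Mathematics Subject Classification.* 65H10, 65G99, 49M15.

*Key words and phrases.* Gauss-Newton method, nonlinear least squares, ball convergence, average Lipschitz condition.

## 1. INTRODUCTION

Let $F$ be a continuously differentiable map from an open subset of $\mathbb R^j$ to $\mathbb R^i$, where $i\ge j$. A solution $p$ of the least squares problem

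$$\min f(x):=\tfrac12\|F(x)\|^2 \tag{1.1}$$

is commonly computed by the Gauss-Newton method (GN)

$$x_{n+1}=x_n-[F'(x_n)^TF'(x_n)]^{-1}F'(x_n)^TF(x_n),\qquad n=0,1,2,\ldots. \tag{1.2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

Explicit convergence balls for GN under Wang's average Lipschitz conditions [10] were obtained in [2, 6]. Ferreira, Gonçalves and Oliveira [4] simplified the analysis by means of a majorant function. Argyros, Cho and George [1, Theorem 3.1] refined the result by using two different averages. The proofs in [1, 4], like the analysis of a proximal variant in [7], quote the Stewart-Wedin bounds [8, 11] for the Moore-Penrose inverse. For matrices $A,B$ of full column rank with $\eta=\|A^\dagger\|\|B-A\|<1$, these read

$$\|B^\dagger\|\le\frac{\|A^\dagger\|}{1-\eta},\qquad \|B^\dagger-A^\dagger\|\le\frac{\sqrt2\,\eta\,\|A^\dagger\|}{1-\eta}. \tag{1.3}$$

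The second bound carries the main difficulty. The textbook proof [3, Theorem 10.2.1] avoids it, but does not yield the radius and error bounds of [1].

We prove the theorem of [1] directly from the normal equations. The proof has the following features.

- $(a_1)$ It gives all the conclusions of [1, Theorem 3.1] under the same hypotheses.
- $(a_2)$ It uses neither (1.3), nor the Banach lemma, nor any other matrix perturbation result. A three-line inequality for vectors takes their place.
- $(a_3)$ It allows $1$ in place of $\sqrt2$. When $F(p)\ne0$, this weakens the condition on the radius and sharpens the error bound.

Section 2 proves the vector inequality. Section 3 proves the theorem and compares it with earlier work.

## 2. AUXILIARY RESULTS

Only one lemma is needed. It rests on Thales' theorem: an orthogonal projection of $w$ lies on the sphere with diameter $[0,w]$.

**Lemma 2.1.** *Let $a,b,w\in\mathbb R^i$ and $\eta\ge0$ satisfy $\langle b,w-b\rangle=0$ and $\|a-b\|\le\eta\|a\|$. Then*

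$$(1-\eta^2)\|a\|^2\le\langle a,w\rangle+\eta\|a\|\|w\|. \tag{2.1}$$

*Proof.* Orthogonality gives $\|2b-w\|=\|w\|$. By the triangle inequality,

$$\|2a-w\|\le\|w\|+2\eta\|a\|.$$

Square both sides, cancel $\|w\|^2$ and divide by $4$. □

## 3. LOCAL CONVERGENCE

Write $U(p,\rho)$ for the open ball in $\mathbb R^j$ with center $p$ and radius $\rho>0$, and put $d(x)=\|x-p\|$. Let $L_0$ and $L$ be positive, nondecreasing, integrable functions on $[0,\rho]$.

**Definition 3.1.** The *center Lipschitz condition with $L_0$ average* is

$$\|F'(x)-F'(p)\|\le\int_0^{d(x)}L_0(u)\,du,\qquad x\in U(p,\rho). \tag{3.1}$$

**Definition 3.2.** The *radius Lipschitz condition with $L$ average* is

$$\|F'(x)-F'(p+\theta(x-p))\|\le\int_{\theta d(x)}^{d(x)}L(u)\,du,\qquad x\in U(p,\rho),\quad 0\le\theta\le1. \tag{3.2}$$

When $F'(p)$ has rank $j$, set

$$c=\|F(p)\|,\qquad \beta=\|[F'(p)^TF'(p)]^{-1}F'(p)^T\|.$$

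For a constant $\gamma$ and $0<t\le\rho$, define

$$g(t)=\frac{\beta\int_0^tL(u)u\,du}{t^2\left(1-\beta\int_0^tL_0(u)\,du\right)},\qquad h(t)=\frac{\gamma c\beta^2\int_0^tL_0(u)\,du}{t\left(1-\beta\int_0^tL_0(u)\,du\right)},\qquad \lambda(t)=t\,g(t)+h(t).$$

The case $\gamma=\sqrt2$ of the following result is [1, Theorem 3.1]; Remark 3.1 matches the two statements.

**Theorem 3.1.** *Let $\gamma\ge1$, and let $F$ be continuously differentiable on $U(p,\rho)$. Suppose that $F'(p)^TF(p)=0$, as holds when $p$ solves (1.1), and that $F'(p)$ has rank $j$. Suppose also that (3.1) and (3.2) hold, and that*

$$\beta\int_0^\rho L_0(u)\,du<1,\qquad \lambda(\rho)\le1. \tag{3.3}$$

*Then, for every $x_0\in U(p,\rho)$, GN is well defined, stays in $U(p,\rho)$ and converges to $p$. If $t=d(x_0)>0$, then $q_0:=\lambda(t)<1$ and*

$$\|x_{n+1}-p\|\le g(t)\|x_n-p\|^2+h(t)\|x_n-p\|\le q_0\|x_n-p\|,\qquad n\ge0. \tag{3.4}$$

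*If in addition $c=0$, then*

$$\|x_n-p\|\le q_0^{2^n-1}\|x_0-p\|,\qquad n\ge0. \tag{3.5}$$

*Proof.* GN leaves $p$ fixed, so we only need to consider steps from points other than $p$.

*One step.* Let $0<d=d(x)<\rho$, and put

$$A=F'(p),\qquad B=F'(x),\qquad \eta=\beta\int_0^dL_0(u)\,du<1.$$

For every $v\in\mathbb R^j$, the identity $v=(A^TA)^{-1}A^T(Av)$ and (3.1) give

$$\|v\|\le\beta\|Av\|,\qquad \|Av-Bv\|\le\eta\|Av\|. \tag{3.6}$$

Thus $Bv=0$ forces $Av=0$ and then $v=0$. So $B^TB$ is invertible, and the GN successor $x^+$ of $x$ is defined.

Let $z=B(x-p)-F(x)+F(p)$ be the linearization error. By (3.2) and an exchange of the order of integration,

$$\|z\|=\left\|\int_0^1[F'(x)-F'(p+\theta(x-p))](x-p)\,d\theta\right\|\le d\int_0^1\!\!\int_{\theta d}^dL(u)\,du\,d\theta=\int_0^dL(u)u\,du. \tag{3.7}$$

Put $e=x^+-p$ and $w=z-F(p)$. By (1.2),

$$B^T(w-Be)=B^T[B(x-x^+)-F(x)]=0.$$

Together with (3.6), this shows that Lemma 2.1 applies to $a=Ae$ and $b=Be$. Since $A^TF(p)=0$, we have $\langle a,w\rangle=\langle a,z\rangle\le\|a\|\|z\|$. Also $\|w\|\le\|z\|+c$. Hence (2.1) gives

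$$(1-\eta^2)\|a\|\le(1+\eta)\|z\|+c\eta,$$

which is also true if $a=0$. Using $\|e\|\le\beta\|a\|$, then (3.7) and $\gamma\ge1$, we obtain

$$\|x^+-p\|\le\frac{\beta\|z\|}{1-\eta}+\frac{c\beta\eta}{1-\eta^2}\le g(d)\,d^2+h(d)\,d. \tag{3.8}$$

*Iteration.* The quantities

$$\frac1{s^2}\int_0^sL(u)u\,du=\int_0^1L(\theta s)\theta\,d\theta,\qquad \frac1s\int_0^sL_0(u)\,du=\int_0^1L_0(\theta s)\,d\theta$$

are nondecreasing in $s\in(0,\rho]$, while $1-\beta\int_0^sL_0(u)\,du$ is positive and decreasing. So $g$ and $h$ are nondecreasing. Since $g>0$, the function $\lambda$ is strictly increasing, and $q_0=\lambda(t)<\lambda(\rho)\le1$.

If $d(x_n)\le t$, then (3.8) and the monotonicity of $g$ and $h$ give (3.4) for this $n$. In particular $d(x_{n+1})\le t$. By induction (3.4) holds for all $n$, and $x_n\to p$.

Finally, if $c=0$, then $h=0$. By (3.4), the numbers $s_n=g(t)\,d(x_n)$ satisfy $s_{n+1}\le s_n^2$, and $s_0=q_0$. Therefore $s_n\le q_0^{2^n}$, and division by $g(t)=q_0/t$ gives (3.5). □

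**Remark 3.1.** For $\gamma=\sqrt2$, the condition $\lambda(\rho)\le1$ is (3.10) of [1], and the conclusions above are (3.11), (3.13) and (3.14) there. Three points about the printed statement should be noted.

1. We have corrected evident misprints. The constant $c$ is $\|F(p)\|$, as in the proof in [1]; the dimensions satisfy $i\ge j$; and the first integral in (3.11) there runs from $0$ to $d(x_0)$.
2. The first inequality in (3.3) says that the denominator of $\lambda(\rho)$ is positive. This is tacit in the statement in [1] and is used explicitly in its proof.
3. In [1], the function $L$ and condition (3.2) are given up to a restricted radius $\rho_0$ determined by $L_0$. Condition (3.10) there integrates $L$ up to $\rho$, so it presupposes $\rho\le\rho_0$. Both (3.1) and (3.2) then hold on $U(p,\rho)$, which is all we use. We assume no relation between $L_0$ and $L$.

**The optimality of the constant**

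If $L_0=L=K$ is constant, then (3.3) reduces to

$$\rho\le\frac{2(1-\gamma c\beta^2K)}{3\beta K}. \tag{3.9}$$

**Proposition 3.1.** *For each $\gamma\in[0,1)$, the convergence assertion of Theorem 3.1 is false.*

*Proof.* For $s>0$, let $c=1+\frac32s^2$ and

$$F(x)=\left(x,\ c+\tfrac12x^2\right)^T,\qquad x\in\mathbb R.$$

Then $p=0$ solves (1.1), $\|F(p)\|=c$ and $\beta=1$. Conditions (3.1) and (3.2) hold with $L_0=L=1$. Take $s$ so small that $s<\rho:=\frac23(1-\gamma c)$; this is possible because $\gamma<1$. By (3.9), condition (3.3) holds. The GN map is

$$x^+=-\frac{c-x^2/2}{1+x^2}\,x,$$

so the initial point $x_0=s\in U(0,\rho)$ produces $x_n=(-1)^ns$. □

**Remark 3.2.** When $c>0$, the radius (3.9) is strictly larger for $\gamma=1$ than for $\gamma=\sqrt2$, and convergence holds on the larger ball whenever the Lipschitz conditions do. The optimality statements in [1, Theorem 3.2] and [4, Theorem 7] should therefore be read as statements about $c=0$, which is the case treated by the examples given there. We do not claim that the radius for $\gamma=1$ is optimal when $c>0$.

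**Remark 3.3.** The estimate (3.7) and the monotonicity of the averages are standard [4, 7, 10]. The example in Proposition 3.1 is of the usual large-residual type; see [3, Section 10.2].

The first inequality in (3.8) is a perturbation bound for a linear least squares problem, and we claim no priority for it. Wedin [11] derived bounds of this kind using pseudoinverses and projectors. The closest earlier idea known to us is the geometric treatment by van der Sluis [9]; see [5] for the history. As we recall it, his bound already has the denominators $1-\eta$ and $1-\eta^2$, although we have not been able to compare his argument with Lemma 2.1. The contribution here is to reduce the whole convergence theorem to that lemma, so that no perturbation result has to be quoted.

## References

[1] Argyros, I. K., Cho, Y. J. and George, S., *Extended convergence of Gauss-Newton's method and uniqueness of the solution*, Carpathian J. Math., **34** (2018), No. 2, 135–142

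[2] Chen, J. and Li, W., *Convergence of Gauss-Newton's method and uniqueness of the solution*, Appl. Math. Comput., **170** (2005), 686–705

[3] Dennis, J. E., Jr. and Schnabel, R. B., *Numerical methods for unconstrained optimization and nonlinear equations*, SIAM, Philadelphia, 1996

[4] Ferreira, O. P., Gonçalves, M. L. N. and Oliveira, P. R., *Local convergence analysis of the Gauss-Newton method under a majorant condition*, J. Complexity, **27** (2011), 111–125; theorem numbering as in arXiv:1003.5004

[5] Grcar, J. F., *Nuclear norms of rank 2 matrices for spectral condition numbers of full rank linear least squares solutions*, arXiv:1003.2733, 2010

[6] Li, C., Zhang, W. H. and Jin, X. Q., *Convergence and uniqueness properties of Gauss-Newton's method*, Comput. Math. Appl., **47** (2004), 1057–1067

[7] Salzo, S. and Villa, S., *Convergence analysis of a proximal Gauss-Newton method*, arXiv:1103.0414, 2011

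[8] Stewart, G. W., *On the continuity of the generalized inverse*, SIAM J. Appl. Math., **17** (1969), 33–45

[9] van der Sluis, A., *Stability of the solutions of linear least squares problems*, Numer. Math., **23** (1975), 241–254

[10] Wang, X., *Convergence of Newton's method and uniqueness of the solution of equations in Banach space*, IMA J. Numer. Anal., **20** (2000), 123–134

[11] Wedin, P.-Å., *Perturbation theory for pseudo-inverses*, BIT, **13** (1973), 217–232
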